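# The Limits of Posterior Sampling with Heavy-Tailed Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** When rewards have only a bounded $(1+\epsilon)$-th moment, optimistic algorithms attain regret of order $K^{1/(1+\epsilon)}$ over $K$ episodes. Zhuang and Sui (2021) proved this and left open whether it extends to Bayesian algorithms. We study exact posterior sampling (PSRL) with independent reward priors, and prove that two natural families of priors fail. The best regret exponent of a Dirichlet process prior on two-armed bandits is exactly $2/(1+\sqrt{1+4\epsilon})$, which exceeds $1/(1+\epsilon)$. For $\epsilon<1$, every prior that obeys the moment bound and a mild support condition loses a factor $\exp(\Omega(H^{(1-\epsilon)/(1+\epsilon)}))$, where $H$ is the horizon. We then construct a prior that violates the moment bound almost surely, and show that with it PSRL attains the minimax leading term up to logarithms.

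## 1 Introduction

Trading profits, insurance losses and network delays are often dominated by rare, large observations. Zhuang and Sui (2021) brought such rewards into tabular reinforcement learning, building on the bandit work of Bubeck et al. (2013). Their algorithms truncate large rewards and add a bonus for what truncation may have hidden.

Posterior sampling has neither step. It draws a model from the posterior and acts optimally in it (Strens, 2000; Osband et al., 2013). Zhuang and Sui observed that Gaussian PSRL performs poorly under heavy tails, and asked how their techniques could reach Bayesian methods. The only design choice in PSRL is the prior, so this is a question about priors.

Positive results for heavy-tailed Thompson sampling assume a parametric family (Korda et al., 2013; Dubey and Pentland, 2019) or depart from Bayes' rule by adding exploration terms (Baudry et al., 2021, 2023). In MDPs, exact PSRL has optimal *Bayesian* regret (Goo and Hong, 2026). Worst-case guarantees typically require bounded rewards together with several samples, inflated posteriors or an optimistic tilt (Agrawal and Jia, 2017; Tiapkin et al., 2022; Zhang, 2022). We know of no worst-case guarantee for exact PSRL under a moment condition alone.

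The closest negative results are those of Zhang and Combes (2021) and Hamidi and Bayati (2020). They show that Thompson sampling with standard Beta or Gaussian priors can fail for a time exponential in the dimension. Our exponential bound covers a nonparametric class of priors, persists for all large $K$, and is caused by infinite variance.

**Our Contribution.** We construct a prior for which Bayes' rule produces both the truncation and the bonus, and prove that the resulting algorithm, Heavy-PSRL, has a near-optimal leading term (Theorem 1). We determine the best exponent attainable with Dirichlet priors (Theorem 2). Finally, we show that adopting the moment assumption as a prior belief costs a stretched exponential in the horizon (Theorem 3).

## 2 Problem Statement

We consider episodic MDPs with $S$ states, at most $A$ actions per state, horizon $H$ and a fixed initial state. Each *triple* $(h,s,a)$ has a reward law $\nu$ and a next-state law $p$, which are sampled independently. Fix $\epsilon\in(0,1]$ and put
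$$\theta=\frac{\epsilon}{1+\epsilon},\qquad \mathcal P_u=\Big\{\nu:\int|x|^{1+\epsilon}d\nu\le u\Big\}.$$
Let $\mathcal M$ be the class of MDPs whose reward laws all lie in $\mathcal P_1$. Their mean rewards lie in $[-1,1]$. An agent that plays policy $\pi_k$ in episode $k$ has regret
$$\mathrm{Reg}(K)=\sum_{k\le K}(V^*-V^{\pi_k}).$$

We evaluate an agent in the worst case over $\mathcal M$. Its prior may depend on $\epsilon,S,A,H$ and a confidence level $\delta$, but not on $K$.

## 3 Algorithms

Let $\Pi$ be a prior on reward laws with finite mean.

> **Algorithm 1: PSRL with reward prior $\Pi$**
> 1. Independently for each triple, put the prior $\Pi$ on $\nu$ and the prior Dirichlet$(1/S,\dots,1/S)$ on $p$.
> 2. In each episode, draw one MDP from the posterior and follow a deterministic optimal policy for it.
> 3. Update by Bayes' rule.

*Informed* PSRL is also told the transition kernel and which triples carry no reward.

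**Notation.** We write $\mu(\nu)$ for the mean of $\nu$, and $\nu g=\int g\,d\nu$. Tildes mark posterior samples. $\mathrm{DP}(F)$ is the Dirichlet process with finite base measure $F$; observing $x$ adds $\delta_x$ to $F$ (Ferguson, 1973). Unless stated otherwise, $c,C>0$ depend only on $\epsilon$ and may change between lines.

### 3.1 Dirichlet priors

A *Dirichlet prior* is $\mathrm{DP}(\alpha G)$, where $\alpha>0$ and $G$ is a probability measure with $G((1,\infty))>0$. We require $\int\log(1+|x|)\,dG<\infty$, which is the condition for draws to have a finite mean (Feigin and Tweedie, 1989). After rewards $x_1,\dots,x_N$, the sampled mean is
$$\tilde\mu=\frac{\gamma X_0+\sum_iE_ix_i}{\gamma+\sum_iE_i}.\tag{1}$$
Here $\gamma\sim\mathrm{Gamma}(\alpha)$, the $E_i$ are standard exponentials, $X_0$ is the mean of a prior draw, and all are independent.

### 3.2 Moment-bounded priors

A second approach builds the moment assumption into the prior. For $\sigma\ge1$ and $\lambda\ge0$, consider two conditions.

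- **(A1)** $\Pi$-almost surely, $\int|x-\mu(\nu)|^{1+\epsilon}d\nu\le\sigma^{1+\epsilon}$.
- **(A2)** $\Pi\ge e^{-\lambda}\Pi'$ for some prior $\Pi'$ on $\mathcal P_{1/2}$ under which $\mu(\nu)$ is uniform on $[0,1/4]$.

Condition (A2) says that the prior gives some weight to laws well inside the class, across a range of means.

Both conditions hold for any location model with centered noise of $L^{1+\epsilon}$ norm at most $1/4$ and a positive continuous prior density on the location. Examples include Gaussian, Student and stable noise. They also hold for any prior satisfying (A1) that has such a model as a mixture component.

### 3.3 Heavy-PSRL

Let $L$ be a sufficiently large absolute constant, and let $\ell=\log(8SAH/\delta)$. For $j\ge0$ define
$$B_j=L\big(2^{j(1-\theta)}+H2^{j/2}\big),\qquad m_j=L^2\,2^j(j+\ell)^3 .$$
Split the real line into shells $I_0=[-B_0,B_0]$ and $I_j=\{B_{j-1}<|x|\le B_j\}$. Let $G_j$ spread mass $9/10$ uniformly on the positive half of $I_j$ and mass $1/10$ uniformly on the negative half. With an extra symbol $*$, draw independently
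$$Q_j\sim\mathrm{DP}(m_jF_j),\qquad F_j=(1-2^{-j})\delta_*+2^{-j}G_j .$$

These measures define a reward law. Draw $Z_j\sim Q_j$ for every $j$, and output the one with the largest index that differs from $*$. With $U_j=Q_j(I_j)$ and $\omega_j=\prod_{i>j}(1-U_i)$, the mean of this law is
$$\sum_j\omega_j\int_{I_j}z\,dQ_j .\tag{2}$$
The series converges absolutely almost surely, since $\sum_j2^{-j}B_j<\infty$. **Heavy-PSRL** is Algorithm 1 with this prior.

The prior is conjugate. A reward $x\in I_j$ reveals that $Z_j=x$ and that $Z_i=*$ for $i>j$, and it reveals nothing about lower levels. The $Q_i$ therefore remain independent Dirichlet processes. We add $\delta_x$ at level $j$ and $\delta_*$ at every higher level.

This is a neutral prior in the sense of Connor and Mosimann (1969) and Doksum (1974), ordered from infinity inward. Placing prior mass on better-than-possible outcomes is an idea also used by Tiapkin et al. (2022).

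**Comparison with Heavy-Q-Learning.** Informally, after $n$ rewards the shells with $m_j\ll n$ follow the data, while those with $m_j\gg n$ still follow the prior. A reward in an outer shell is therefore almost ignored, which truncates near $n^{1-\theta}$. The prior mass remaining in those shells adds about $n^{-\theta}$ to the mean. These are the threshold and the bonus of Zhuang and Sui.

The prior does not believe the moment assumption. Since $\sum_j\mathrm{Var}(2^jU_j)<\infty$, we have $2^jU_j\to1$. Almost every draw thus has an infinite $(1+\epsilon)$-th moment.

## 4 Theoretical Results

We state the results here and prove them in the appendix. Let $\iota=\log(8SAHK/\delta)$.

### 4.1 Heavy-PSRL results

**Theorem 1.** *On every MDP in $\mathcal M$, with probability at least $1-\delta$, Heavy-PSRL (informed or not) satisfies, for all $K$,*
$$\mathrm{Reg}(K)\le C\iota^4\Big(H(SA)^\theta K^{1-\theta}+H^3S\sqrt{AK}\Big).$$
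*If $H,A\ge2$ and $K\ge SA$, every algorithm has expected regret at least $cH(SA)^\theta K^{1-\theta}$ on some MDP in $\mathcal M$.*

For $\epsilon<1$, the first term dominates once $K$ exceeds a polynomial in $S,A,H$. The converse uses the standard construction, and linear dependence on $H$ was already obtained by optimistic methods (Huang et al., 2023). The new point is that exact posterior sampling attains this rate.

With $T=KH$, Zhuang and Sui's upper bound has the factor $H^{3-\theta}$, and their episodic lower bound states $H^{2-\theta}$. Under a per-step moment bound, Theorem 1 shows that the latter should have $K$ in place of $T$.

### 4.2 Dirichlet prior results

Let $\beta=2/(1+\sqrt{1+4\epsilon})$, the positive root of $\beta(1+\epsilon\beta)=1$. Then $\beta>1-\theta$.

**Theorem 2.** *Consider PSRL on two-armed bandits, that is, with $H=S=1$ and $A=2$.*

*(a) For every Dirichlet prior, every $b<\beta$ and every $C_0>0$, there are a $K$ and a bandit in $\mathcal M$ with $\mathbb P(\mathrm{Reg}(K)>C_0K^b)>1/4$.*

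*(b) Let $\alpha=1$ and $G((x,\infty))=x^{-\epsilon\beta}$ for $x\ge1$. Then $\mathbb E\,\mathrm{Reg}(K)\le CK^\beta$ for every $K$ and every bandit in $\mathcal M$.*

Even with finite variance, the best exponent is $(\sqrt5-1)/2\approx0.618$ rather than $1/2$. The reason is that the prior's weight in (1) decays like $1/N$. A base measure heavy enough to uncover rare rewards then explores too much on easy problems.

### 4.3 Lower bound for moment-bounded priors

A *fork* is the MDP in Figure 1, which has $S=A=2$. The first step carries no reward. Each chain has $H-1$ steps, and each step has one action and an unknown reward law.

```
                    1/2
start --action 1--+-----> chain 1:  o -> o -> ... -> o
  |               | 1/2
  |               v
  +----action 2---------> chain 2:  o -> o -> ... -> o
```
*Figure 1: The fork used in the lower bound.*

**Theorem 3.** *Let $\epsilon<1$ and $H\ge2$. Let $\Pi$ satisfy (A1) and (A2), with $H^{1-2\theta}/\sigma^2\ge C\log H$. For every sufficiently large $K$, there is a fork in $\mathcal M$ on which informed PSRL has, with probability at least $1/2$,*
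$$\mathrm{Reg}(K)\ge\exp\!\big(cH^{1-2\theta}/\sigma^2\big)\,K^{1-\theta}.$$
*The same holds for at least one $K\le\exp(CH^2(1+\lambda))$.*

Suppose that $\lambda$ is polynomial in $H$. The last sentence then rules out every bound of the form $\mathrm{poly}(H,\log K)K^{1-\theta}$. This remains true if the prior inflates the noise scale to $\sigma=H^\eta$, for any $\eta<1/2-\theta$.

Intuitively, after $n$ traversals a chain can hide a rare reward of probability $1/(Hn)$ at each step. Together these are worth $H^{1-\theta}n^{-\theta}$. A prior satisfying (A1) and (A2) eventually has nearly centered posterior errors of size at most $\sigma n^{-\theta}$. Being independent, they add up to only $\sigma\sqrt H\,n^{-\theta}$. When $\theta<1/2$, the hidden value is many standard deviations away.

## 5 Conclusion & Discussion

The heavy-tailed regret rate extends to exact PSRL, but neither Dirichlet priors nor the moment-bounded priors of Section 3.2 deliver it. The prior that works expects a heavier right tail than the environment is allowed to have.

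Our lower bounds do not cover priors that depend on $K$ or that couple different triples. Theorem 3 is proved for informed PSRL, and Theorem 2(b) for two arms. We have not optimized the logarithms or the second term of Theorem 1. Whether $1-2\theta$ is the best power of $H$ in Theorem 3 remains open.

## A Proof of Theorem 1

### A.1 Preliminaries

Throughout the appendix, each triple has an infinite *table* of independent outcomes, and its $n$-th visit reads the $n$-th entry. We use three known facts.

- **(F1)** For independent centered $\xi_i$, $\mathbb E|\sum\xi_i|^{1+\epsilon}\le2\sum\mathbb E|\xi_i|^{1+\epsilon}$ (von Bahr and Esseen, 1965).
- **(F2)** Take $n$ i.i.d. samples with mean $\mu$ and centered $(1+\epsilon)$-th moment at most $\sigma^{1+\epsilon}$. For $1\le x\le n/C$, a median-of-means estimator satisfies $\mathbb P(|\hat\mu-\mu|>C\sigma(x/n)^\theta)\le e^{-x}$ (Bubeck et al., 2013, Lemma 2).
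- **(F3)** A draw from $\mathrm{DP}(F)$ is $\Gamma/\Gamma1$, where $\Gamma$ is a gamma process with shape $F$. If $\sup f<1$, then $\log\mathbb Ee^{\Gamma f}=-\int\log(1-f)\,dF$.

**Lemma 1.** *Let $Q\sim\mathrm{DP}(M\bar Q)$, with $\bar Q$ a probability measure. Let $|g|\le1$ and $x\ge1$. With probability at least $1-3e^{-x}$,*
$$|Qg-\bar Qg|\le C\big(\sqrt{(\bar Qg^2)\,x/M}+x/M\big).$$

*Proof.* The claim is trivial for $x\ge M/8$. Otherwise put $f=g-\bar Qg$. By (F3), $\log\mathbb Ee^{s\Gamma f}\le Ms^2\bar Qg^2$ for $|s|\le1/4$. Chernoff's bound gives $|\Gamma f|\le C(\sqrt{M(\bar Qg^2)x}+x)$ except with probability $2e^{-x}$. Also $\Gamma1\ge M/2$ except with probability $e^{-M/8}$. Divide the two bounds. ∎

### A.2 Concentration of the posterior

Put $b_j=2^{-j}B_j$. Given a sample size $n$, let $J$ be the least $j\ge4$ with $m_j\ge n$.

**Lemma 2.** *Fix a triple $(h,s,a)$. With probability at least $1-e^{-\ell}$ over its table, the following hold for all $n\ge0$ and $\tau\ge1$.*

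*(i) With posterior probability at least $1-e^{-\tau\ell}$,*
$$|\tilde\mu-\mu|\le \frac{C\tau b_J}{\theta},\qquad\|\tilde p-p\|_1\le C\sqrt{\frac{S\tau(\ell+\log(n+1))}{n+1}}.$$

*(ii) With posterior probability at least $1-e^{-\ell}$, we have $\tilde\mu-\mu\ge|(\tilde p-p)V^*_{h+1}|$.*

*Proof.* In this proof, $C$ is absolute and does not depend on $L$.

**Decomposition over shells.** Let $X$ have the true reward law. Let $\nu_j$ be its law given $|X|\le B_j$, with values outside $I_j$ replaced by $*$. Put $\mu_j=\mathbb E[X\mid|X|\le B_j]$ and $\mu_{-1}=0$. Then $|\mu_j|\le1$ and $\mu_j\to\mu$.

Define $g_j(z)=z-\mu_{j-1}$ on $I_j$ and $g_j(*)=0$. Then $|g_j|\le2B_j$ and $\nu_jg_j=\mu_j-\mu_{j-1}$. For a posterior draw $(Q_j)$, let $d_j=Q_jg_j-\nu_jg_j$. Since $\omega_{j-1}=\omega_j(1-U_j)$,
$$\omega_jd_j=\omega_j\int_{I_j}z\,dQ_j-(\omega_j\mu_j-\omega_{j-1}\mu_{j-1}).$$
Summing and using (2) gives
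$$\tilde\mu-\mu=\sum_j\omega_jd_j.\tag{3}$$

Markov's inequality gives $\mathbb P(|X|>B_j)\le2^{-j}/L$. Hence $\nu_j(I_j)\le4\cdot2^{-j}/L$ for $j\ge1$. For all $j\ge0$, it follows that $\nu_j(I_j)\le2^{-j}$ and $|\nu_jg_j|\le8b_j/L$. The mean of $G_j$ lies in $[0.4B_j,B_j]$, so for large $L$,
$$b_j/4\le F_jg_j-\nu_jg_j\le2b_j.\tag{4}$$

**The event on the table.** Let $x_j=C_1(\ell+j+\log(n+1))$ with $C_1$ large. Let $n_j$ count the first $n$ rewards of magnitude at most $B_j$, and let $z_i$ be these rewards as recorded at level $j$.

Apply the Bernstein and Hoeffding inequalities, with a union bound over $n$ and $j$. Except with probability $e^{-\ell}/2$, we have $n_0\ge n/2-x_0$ and
$$\Big|\sum_{i\le n_j}\big(g(z_i)-\nu_jg\big)\Big|\le C\big(\sqrt{n2^{-j}x_j}+x_j\big)\quad\text{for }g\in\Big\{\frac{g_j}{2B_j},\,\mathbf 1_{I_j}\Big\}.$$
Since $x_0\le n/4+m_0/2$ for large $L$, we also get $m_j+n_j\ge(m_j+n)/4$.

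**Posterior fluctuations.** The posterior mean of $Q_jg$ is $(m_jF_jg+\sum_ig(z_i))/(m_j+n_j)$. Put $t_j=\tau x_j/(m_j+n)$. On the event above, the posterior mean of $U_j$ is at most $C(2^{-j}+t_j)$.

Apply Lemma 1 with $x=\tau x_j$. Except with posterior probability $e^{-\tau\ell}/2$, for all $j$ and both functions $g$,
$$\Big|Q_jg-\nu_jg-\frac{m_j}{m_j+n_j}(F_jg-\nu_jg)\Big|\le C\big(\sqrt{2^{-j}t_j}+t_j\big).\tag{5}$$

Let $j'=\max(j,J)$. By the definition of $J$, we have $m_j+n\ge m_{j'}/C$ and $x_j\le C(j'+\ell)\log L$. For large $L$, this gives $t_j\le\tau2^{-j'}/(Lj'^2)$. The sequence $B_j2^{-j/2}$ is nondecreasing, so (5) yields
$$|d_j-\bar d_j|\le\frac{C\tau b_{j'}}{\sqrt L\,j'},\qquad\text{where }\ \bar d_j=\frac{m_j}{m_j+n_j}(F_jg_j-\nu_jg_j).$$
By (4), we have $b_j/8\le\bar d_j\le2b_j$ for $j\ge J$, and $0\le\bar d_j\le C2^{-J}B_j$ for $j<J$. Since $B_{j+1}\ge\sqrt2B_j$ and $b_{j+1}\le2^{-\theta}b_j$, summing in (3) proves the first bound in (i).

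Now take $\tau=1$ and $L$ large. Then $d_j\ge b_j/16$ for $j\ge J$, and the negative parts of $d_0,\dots,d_{J-1}$ total at most $Cb_J/\sqrt L$. Moreover, (5) gives $U_j\le2^{1-j}$ for $j>J$, so $\omega_J\ge1/2$. Therefore
$$\tilde\mu-\mu\ge b_J/32-Cb_J/\sqrt L\ge b_J/64.\tag{6}$$

**Transitions.** For fixed $|f|\le1$, Hoeffding's inequality and Lemma 1 give $|(\tilde p-p)f|\le C\sqrt{\tau x/(n+1)}$. The exceptions have probability $2e^{-x}$ over the table and $3e^{-\tau x}$ under the posterior.

Use this with $x=x_0+S$ for all sign vectors, and with $x=x_0$ for $f=V^*_{h+1}/H$. The exceptions fit within the remaining halves of the two failure probabilities. The sign vectors complete (i).

If $J>4$, then $n\ge m_J/C$, so $|(\tilde p-p)V^*_{h+1}|\le CH2^{-J/2}$. If $J=4$, this follows from the trivial bound $2H$. Since $b_J\ge LH2^{-J/2}$, (6) proves (ii). ∎

For informed PSRL, the known quantities have zero error, so the lemma still holds.

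### A.3 Summing the regret

Lemma 2 holds for all triples with probability at least $1-\delta/8$. Consider episode $k$, with $\iota$ evaluated at $k$, and take $\tau=1+\log k$.

Call the sample *accurate* if (i) holds for all triples. This has conditional probability at least $1-1/(8k^2)$. If (ii) holds for all triples, backward induction gives $\tilde V^*\ge V^*$. The sample is therefore both accurate and optimistic with conditional probability at least $3/4$.

An accurate sample has mean rewards of magnitude at most $C\iota H$, and hence values of magnitude at most $C\iota H^2$. Also $2^{-J}\le C\iota^3/(n+1)$. Telescoping the Bellman equations along the true dynamics gives, for every policy $\pi$,
$$|\tilde V^\pi-V^\pi|\le w(\pi):=C\iota^3\,\mathbb E_\pi\sum_h\phi\big(n(h,s_h,a_h)\big).$$
Here $n(\cdot)$ denotes the current counts and $\phi(n)=(n+1)^{-\theta}+H^2\sqrt{S/(n+1)}$.

We now use the saturation argument of Agrawal and Goyal (2013b). Let $\bar\pi$ minimize $w$ over the deterministic policies with $V^*-V^\pi\le w(\pi)$. An accurate, optimistic sample selects such a policy. Hence $\mathbb E_kw(\pi_k)\ge\frac34w(\bar\pi)$, where $\mathbb E_k$ conditions on earlier episodes.

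For any accurate sample, $\tilde V^{\pi_k}\ge\tilde V^{\bar\pi}$ implies $V^*-V^{\pi_k}\le2w(\bar\pi)+w(\pi_k)$. Let $Y_k$ be the sum of $\phi$ along the trajectory of episode $k$. We obtain
$$\mathbb E_k[V^*-V^{\pi_k}]\le4\,\mathbb E_kw(\pi_k)+H/k^2\le C\iota^3\,\mathbb E_kY_k+H/k^2 .$$
By concavity,
$$\sum_{k\le K}Y_k\le2H(SA)^\theta K^{1-\theta}+2H^3S\sqrt{AK}.$$

For adapted variables in $[0,y]$, Ville's inequality bounds their running sum by twice the sum of their conditional means, plus $2y\log(4/\delta)$. This holds for all $K$, except with probability $\delta/4$, and it also holds with the two sums exchanged. Apply the first form to $V^*-V^{\pi_k}\le2H$ and the second to $Y_k\le2H^3\sqrt S$. The upper bound follows.

### A.4 The converse

Make every transition uniform. At each $(h,s)$ with $h\ge2$, choose one action uniformly at random. It pays $q^{\theta-1}$ with probability $q=SA/(4K)$, and all other rewards are zero. Its mean is $q^\theta$ and its $(1+\epsilon)$-th moment is one.

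Fix $(h,s)$ and couple the run with one in which $(h,s)$ never pays. In that run, the chosen action is played with probability $1/(SA)$ per episode. The runs thus separate with probability at most $qK/(SA)=1/4$.

In the true run, each episode therefore plays another action at $(h,s)$ with probability at least $(1-1/A-1/4)/S\ge1/(4S)$. The expected regret is at least $(H-1)Kq^\theta/4$. ∎

## B Proof of Theorem 2

Condition on the tables and fix a threshold $y$. Let $q_N$ be the probability that arm 1's sample after $N$ pulls is at least $y$. Let $q'_N$ be the probability that arm 2's sample after $N$ pulls is below $y$. For every $n$, the number $N_1$ of pulls of arm 1 satisfies
$$\mathbb E[N_1\mid\text{tables}]\le n+K\sup_{N\ge n}q_N+\sum_{N<K}\frac{q'_N}{1-q'_N}.\tag{7}$$

This is the decomposition of Agrawal and Goyal (2013a). The first two terms cover pulls with $\tilde\mu_1\ge y$. In a round with $\tilde\mu_1<y$, arm 2 advances from count $N$ with probability at least $1-q_N'$, which gives the last term.

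### B.1 Proof of part (a)

We may assume $b\ge1/2$. Suppose that $\mathbb P(\mathrm{Reg}(K)>C_0K^b)\le1/4$ for all $K$ and all bandits in $\mathcal M$. In this part, constants may depend on $b$, $C_0$ and the prior.

If an arm always pays $x$, then (1) becomes $x+W_N(X_0-x)$, with $W_N\sim\mathrm{Beta}(\alpha,N)$ and $W_0=1$. Since $NW_N$ converges in law to $\mathrm{Gamma}(\alpha)$, we have $\mathbb P(W_N\ge1/(N+1))\ge c$ for all $N$. Jensen's inequality gives $\mathbb EW_N^r\le C(N+1)^{-r}$ for $0<r\le1$.

**The prior's tails are limited.** Let arm 1 pay $0$ and arm 2 pay $1$, so that $\mathrm{Reg}(K)=N_1$. Put $n=\lfloor C_0K^b\rfloor$, and choose $t\ge1$ with $\mathbb P(|X_0|\le t)\ge1/2$.

Each arm's sample lies in $[-t,t]$ with probability at least $1/2$. Arm 1 is played if its sample exceeds $t$ while arm 2's lies in $[-t,t]$. It is also played if arm 2's sample is below $-t$ while its own lies in $[-t,t]$. So while arm 1 has at most $n$ pulls, each round plays it with probability at least
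$$q=c\max\big\{\mathbb P(X_0>t(n+1)),\ \mathbb P(X_0<-(t+1)K)\big\}.$$
If $Kq\ge n+1$, then $\mathbb P(N_1>n)\ge\mathbb P(\mathrm{Bin}(K,q)\ge n+1)\ge1/2$, contrary to our assumption. Hence $q\le CK^{b-1}$ for all $K$. It follows that, for all $x>0$,
$$\mathbb P(X_0\ge x)\le Cx^{-(1-b)/b},\qquad\mathbb P(1-X_0\ge x)\le Cx^{-(1-b)}.$$

**Small gaps get little exploration.** Now let arm 1 pay $0$ and arm 2 pay $\Delta\in[1/K,1/2]$. Take $y=\Delta/2$. The tail bounds give
$$q_N\le C\big((N+1)\Delta\big)^{-(1-b)/b},\qquad q'_N\le C\big((N+1)\Delta\big)^{-(1-b)}.$$

Moreover, $1-q'_N\ge\mathbb P(X_0>1)>0$. This probability is positive because the mass that a prior draw puts on $(1,\infty)$ can be arbitrarily close to one. That mass is independent of the draw's conditional laws on $(1,\infty)$ and its complement.

Using (7) with $n=\lceil(K\Delta)^b/\Delta\rceil$, we get $\mathbb EN_1\le C(K\Delta)^b/\Delta$.

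**Hiding a rare reward.** Change arm 1 to pay $\rho^{\theta-1}$ with probability $\rho=(2\Delta)^{1/\theta}$. Its law lies in $\mathcal P_1$ and has mean $2\Delta$. The new run separates from the old one with probability at most
$$\rho\,\mathbb EN_1\le C\Delta^{1/\epsilon}(K\Delta)^b.$$
This is at most $1/4$ for $\Delta=cK^{-\epsilon b/(1+\epsilon b)}$ with $c$ small. For this choice, $\mathbb EN_1=o(K)$ in the old run.

For large $K$, the new bandit therefore has regret at least $K\Delta/2=\frac c2K^{1/(1+\epsilon b)}$ with probability at least $1/2$. Since $b<\beta$ implies $1/(1+\epsilon b)>b$, this is a contradiction. ∎

### B.2 Proof of part (b)

Let arm 2 be better by $\Delta\le2$, and let $y$ be the midpoint of the means. We may assume $K\Delta>K^\beta$. Put $a=\epsilon\beta<1$ and $B=(K\Delta)^\beta$. Then
$$B^{1+a}=K\Delta,\qquad B\le2K^\beta,\qquad KB^{-\epsilon}\le K^{1-\epsilon\beta^2}=K^\beta.\tag{8}$$

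An arm's sample is at least $y$ exactly when $Z+\sum_{i\le N}E_i(x_i-y)\ge0$. Here $Z=\int(z-y)\,d\Gamma\ge0$, and $\Gamma$ is a gamma process with shape $G$.

**The prior term.** We claim that $cx^{-a}\le\mathbb P(Z\ge x)\le Cx^{-a}$ for $x\ge1$. For the upper bound, (F3) gives
$$\mathbb E[1-e^{-Z/x}]\le\int\log(1+2z/x)\,dG\le Cx^{-a}.$$
For the lower bound, note that $Z\ge x\,\Gamma((x+1,\infty))$. A gamma variable of shape $s\le1$ exceeds one with probability at least $cs$.

**The data term.** For an arm with mean $\mu$, let $\xi_i=E_i(x_i-y)-(\mu-y)$. Let $\zeta(x)$ be the probability, given its table, that $|\sum_{i\le N}\xi_i|>x+N\Delta/4$ for some $N$. Doob's inequality and (F1), applied on dyadic ranges of $N$ ending at $2^jx/\Delta$, give
$$\mathbb E\zeta(x)\le C\sum_{j\ge0}\frac{2^jx/\Delta}{(2^jx)^{1+\epsilon}}\le \frac{Cx^{-\epsilon}}{\Delta}.$$
Write $\zeta_1,\zeta_2$ for the two arms. Let $D$ be the least positive integer with $\zeta_2(D)\le1/2$. Then $\mathbb P(D>x)\le Cx^{-\epsilon}/\Delta$ for $x\ge1$.

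**Combining the terms.** Take $n=\lceil8B/\Delta\rceil$. The definitions give three bounds:

- For $N\ge n$, we have $q_N\le\zeta_1(B)+CB^{-a}$ and $q'_N\le\zeta_2(B)$.
- For all $N$, we have $1-q'_N\ge cD^{-a}$.
- For $N\ge4D/\Delta$, we have $1-q'_N\ge1/2$.

Insert these into (7), and use $\Delta N_1\le B^{1+a}$ when $D>B$. This gives
$$\mathbb E\,\mathrm{Reg}(K)\le C\Big(B+K\Delta B^{-a}+KB^{-\epsilon}+\mathbb E\min(D,B)^{1+a}\Big).$$
The last expectation is at most $1+CB^{1+a-\epsilon}/\Delta=1+CKB^{-\epsilon}$. By (8), every term is $O(K^\beta)$. ∎

## C Proof of Theorem 3

### C.1 Choosing the number of episodes

Let $m=H-1$ and $\kappa=c_1m^{1-2\theta}/\sigma^2$, with $c_1$ small. By hypothesis, $\kappa$ is at least a large multiple of $\log H$, and $\sigma^2\le H$. Given $K$, define
$$n=\lceil Ke^{-\kappa}\rceil,\qquad\rho=\frac{1}{1000\,mn},\qquad\Delta=\frac{m\rho^\theta}{8}.$$

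Let $\mathbb P$ and $\mathbb P'$ be the laws of one reward table when $\nu\sim\Pi$ and $\nu\sim\Pi'$, respectively. Let $d(N)$ be the divergence $\mathrm{KL}(\mathbb P'\|\mathbb P)$ restricted to the first $N$ entries. It is nondecreasing, and (A2) gives $d(N)\le\lambda$.

Let $n_*=C_2m^{1/\epsilon}$ with $C_2$ large. Call $K$ *good* if
$$Ke^{-\kappa}\ge n_*\qquad\text{and}\qquad d(2K)-d(n)\le10^{-4}/m .$$
Since $d$ converges, every sufficiently large $K$ is good.

For $K_i=\lceil n_*e^\kappa\rceil\lceil2e^\kappa\rceil^i$, the corresponding intervals $(n,2K]$ are disjoint. At most $10^4m\lambda$ of these values can therefore fail to be good. Since $\kappa\le m$, some good $K$ is at most $\exp(CH^2(1+\lambda))$.

From now on, fix a good $K$.

### C.2 The posterior is too concentrated

Draw $\nu_1,\dots,\nu_m$ independently from $\Pi'$, each with its table, and let $v=\sum_h\mu(\nu_h)$. Let $\tilde v$ be the sum of the means sampled from the $\Pi$-posteriors after $N$ entries of each table. Let $q_N$ be the probability, given the laws and tables, that $|\tilde v-v|\ge\Delta/2$.

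**Lemma 3.** *With probability at least $0.96$, we have $\sum_{N=2n}^Kq_N\le Ke^{-2\kappa}$.*

*Proof.* We use a quantitative form of merging of opinions (Blackwell and Dubins, 1962).

**A hybrid experiment.** For each table, draw the first $n$ entries from $\mathbb P'$. Then draw $\nu$ from their $\Pi$-posterior, and draw the remaining entries from $\nu$.

Relative to the joint law of $\nu$ and the table under $\Pi$, this experiment has a density that depends only on the first $n$ entries. For $N\ge n$, the $\Pi$-posterior is therefore the true conditional law of $\nu$ in the hybrid.

By the chain rule, the divergence of $\mathbb P'$ from the hybrid on $2K$ entries is $d(2K)-d(n)$. By Pinsker's inequality, the laws of the first $2K$ entries of all $m$ tables differ by at most $0.01$ in total variation.

**Concentration in the hybrid.** Fix $N\ge2n$ and one table. Given its first $N$ entries, $\tilde\mu$ and $\mu$ are i.i.d. Hence $Y=\tilde\mu-\mu$ is symmetric.

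Apply (F2) to entries $n+1,\dots,2n$. Its guarantee for $\mu$ also holds for $\tilde\mu$, because the two have the same joint law with those entries. So, for $s=C\sigma n^{-\theta}$,
$$\Pr(|Y|>sx^\theta)\le2e^{-x}\qquad(1\le x\le2m).$$
The variable $Y\mathbf 1\{|Y|\le s(2m)^\theta\}$ is centered by symmetry. Since $\theta\le1/2$, it is sub-Gaussian with parameter $Cs$. Summing over the $m$ independent tables gives
$$\Pr(|\tilde v-v|\ge\Delta/4)\le2\exp\Big(-\frac{c\Delta^2}{ms^2}\Big)+2me^{-2m}\le3e^{-3\kappa}.$$
The last step holds for small $c_1$, because $\Delta^2/(ms^2)$ is a constant multiple of $m^{1-2\theta}/\sigma^2$.

**Transfer.** Let $\hat v$ be the sum, over the tables, of the averages of entries $K+1,\dots,2K$. In both experiments, (A1) and (F1) give
$$\Pr(|\hat v-v|>\Delta/8)\le C\sigma^{1+\epsilon}(n/K)^\epsilon\le CHe^{-\epsilon\kappa}\le0.01 .$$

Let $\hat q_N$ be the probability, given the tables, that $|\tilde v-\hat v|\ge3\Delta/8$. It depends only on the first $2K$ entries. In the hybrid, Markov's inequality and the last two displays show that, with probability at least $0.98$,
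$$\sum_{N=2n}^K\hat q_N\le300Ke^{-3\kappa}\le Ke^{-2\kappa}.$$
This event has probability at least $0.97$ in the original experiment. There, $q_N\le\hat q_N$ whenever $|\hat v-v|\le\Delta/8$. ∎

### C.3 PSRL abandons the first chain

Draw the laws of chain 1 independently from $\Pi'$. Shift each mean by $\Delta/m$ modulo $1/4$. Draw the corresponding law of chain 2 from $\Pi'$ conditioned on the shifted mean.

The shift preserves the uniform distribution, so Lemma 3 applies to each chain. The probability that any mean wraps around is at most $4\Delta$, which is below $0.01$ because $n\ge n_*$. Thus, with probability at least $0.9$, both chains satisfy Lemma 3 and their values satisfy $v_2=v_1+\Delta$. Condition on such laws and tables.

PSRL takes action 1 only if $\tilde v_1\ge\tilde v_2$. One of the two sampled values must then be *off*, meaning wrong by at least $\Delta/2$. Each traversal of chain 1 falls into at least one of three cases.

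1. Chain 1 has a count $N$ with $N<2n$ or $q_N>e^{-\kappa}$. There are at most $2n+Ke^{-\kappa}\le3n$ such counts, and each accounts for at most one traversal.
2. Chain 1 is off at a count with $q_N\le e^{-\kappa}$. The expected number of these episodes is at most $Ke^{-\kappa}\le n$.
3. Chain 2 is off. Every episode traverses chain 2 with probability at least $1/2$, so each of its counts lasts at most two episodes in expectation. The expected number of these episodes is at most $2(2n+Ke^{-2\kappa})\le6n$.

Chain 1 is therefore traversed at most $10n$ times in expectation, and action 1 is taken at most $20n$ times in expectation. By Markov's inequality, action 1 is taken at most $100n$ times with unconditional probability at least $0.9\cdot0.8=0.72$.

### C.4 Hiding rare rewards

Independently replace each entry in the tables of chain 1, with probability $\rho$, by $B=(2\rho)^{\theta-1}$. Each law becomes $(1-\rho)\nu+\rho\delta_B$. This lies in $\mathcal P_1$, because $\nu\in\mathcal P_{1/2}$ and $\rho B^{1+\epsilon}=1/2$.

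The value of chain 1 rises by at least $m\rho B/2\ge2\Delta$. When no mean has wrapped around, action 2 now loses at least $\Delta/2$ per episode.

With probability at least $1-100nm\rho=0.9$, none of the first $100n$ entries of these tables is replaced. If the original run also takes action 1 at most $100n$ times, the two runs coincide. Hence, with probability at least $0.6$,
$$\mathrm{Reg}(K)\ge(K-100n)\frac\Delta2\ge cKn^{-\theta}\ge e^{\theta\kappa/2}K^{1-\theta}.$$
This probability is an average over the random reward laws. Some fixed fork in $\mathcal M$ therefore satisfies the bound with probability at least $1/2$. ∎
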